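# A Short Proof of the Integrated Identity between $f$-Divergence and Score Matching under Gaussian Noise Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

Injecting Gaussian noise into two distributions reduces their $f$-divergence. The main theorem of Shi et al. (2024) identifies the rate of decrease with a weighted score matching error, for any twice differentiable convex generator with finite initial divergence. This work gives a short, complete proof under exactly these hypotheses, using Jensen's inequality, the chain rule and one cutoff function. It needs no tail estimates, surface integrals or stochastic calculus. The proof gives the identity in integrated form, and hence the derivative formula at almost every noise variance. It also gives the formula at every variance where the differentiation under the integral sign used in the original proof is valid. A $\chi^2$ example shows that the formula can fail at an individual variance, so some such qualification is necessary. For the KL, reverse KL, Jensen–Shannon and squared Hellinger divergences, we show that finite initial divergence implies the formula at every positive variance.

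## 1 Introduction

Gaussian noise injection is a common way to make image-to-image translation models robust. To explain its effect, Shi et al. (2024, Theorem 1) compare real and generated joint distributions of a pair $(X,Y)$ after noise of variance $t=\sigma^2$ is added to $X$. Let $D(t)$ be their $f$-divergence, and let $\eta_f(t)$ be the weighted mean square difference of their scores. The theorem states that, if $f''$ exists and $D(0)$ is finite, then

$$D'(t)=-\tfrac12\,\eta_f(t). \tag{1}$$

The algebra behind Eq. (1) is brief. The work lies in differentiating under an integral over the whole space and in discarding a flux at infinity. Both steps involve derivatives of the integrand, whereas the hypothesis controls only the integrand itself. This raises three questions:

- Can the identity be proved without estimating these derivatives?
- For which divergences does Eq. (1) hold at every $t>0$?
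- Can it fail at some $t>0$ under the stated hypotheses?

We answer them in turn. Firstly, under the original hypotheses, a three-step argument proves the integrated form of Eq. (1). It proves Eq. (1) itself for almost every $t$, and wherever the original differentiation under the integral is valid (Theorem 1). Secondly, a growth condition on a continuous $f''$, satisfied by four standard divergences, rules out exceptional variances (Theorem 2). Thirdly, an exceptional variance can occur for the $\chi^2$-divergence (Theorem 3).

The original statement does not quantify over $\sigma$. **Read as a claim about every $\sigma>0$, it is false**, and Theorem 1 is its corrected form, with no hypothesis added. Theorem 1 and its proof in Appendix B.1 are the simplification, and they do not depend on the other results.

## 2 Related Work

Eq. (1) is a relative form of de Bruijn's identity. The KL case appears in Lyu (2009) and Verdú (2010), and the scalar $f$-divergence case in Guo (2009). Short derivations are common in the sampling literature (Chen et al., 2022; Mitra & Wibisono, 2025). The usual calculation differentiates under the integral and integrates by parts over all of $\mathbb R^d$. Shi et al. (2024) follow this route, taking the first step for granted and referring to Costa (1985) for the surface term. By Theorem 3, this calculation cannot be justified at every variance under their hypotheses.

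On the analytic side, the two steps have been handled through extra assumptions. Valero-Toranzo et al. (2018) assume locally uniform integrability of the differentiated integrand and vanishing boundary terms. Shen et al. (2025) assume moment and decay conditions. Klartag & Ordentlich (2024) treat KL and power divergences under a fourth-moment condition, by approximation from a class of well-behaved functions. Lee & Ma (2026) supply the domination estimates for three divergences and compactly supported inputs.

The closest general result we know is due to Fontbona & Jourdain (2016, Corollary 1.6). They obtain the integrated identity for convex generators and general diffusions, under hypotheses on the time-reversed process. Their proof uses time reversal, Girsanov theory and local times.

Our ingredients are classical. The pointwise identity (7) below underlies the calculations above and the general relative entropy method of Michel et al. (2005). Cutoff functions are standard in partial differential equations. The score bound in the proof of Theorem 2 adapts a Jensen argument used for Gaussian mixtures (Jiang & Zhang, 2009). Theorem 3 uses distant atoms of exponentially small mass, as do examples of Goldfeld et al. (2020) and Jia et al. (2023).

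In summary, the formula is well known, but the justifications we know require extra assumptions or stochastic calculus. The **main aim** of this paper is to arrange the elementary calculation so that it needs neither.

## 3 Theoretical Analysis

Let $P\ll Q$ be probability distributions of $(X,Y)$ on $\mathbb R^d\times\mathcal Y$, where $\mathcal Y$ is any measurable space. Let $P_t,Q_t$ be the corresponding laws of $(X+\sqrt t\,N,Y)$, where $N\sim\mathcal N(0,I_d)$ is independent of $(X,Y)$. For $t>0$, denote their densities by $p_t,q_t$, and set $r_t=p_t/q_t$. Define

$$D(t)=D_f(P_t\|Q_t),\qquad \eta_f(t)=\mathbb E_{P_t}\Big\{r_t f''(r_t)\,\|\nabla_x\log p_t-\nabla_x\log q_t\|^2\Big\}.$$

Thus $D(t)=\int u_t\,dm$, where $u_t=q_tf(r_t)$ and $m$ is the reference measure of the densities. Conventions are collected in Appendix A and proofs in Appendix B.

### 3.1 The Identity between $f$-Divergence and Score Matching

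**Theorem 1.** *Let $f$ be convex and twice differentiable on $(0,\infty)$, with $f(1)=0$, and let $D_f(P\|Q)$ be finite.*

1. *For all $0<s<t$,*
$$D(s)-D(t)=\frac12\int_s^t\eta_f(\tau)\,d\tau. \tag{2}$$
*In particular, Eq. (1) holds for almost every $t>0$, and at every $t>0$ where $\eta_f$ is finite and continuous.*

2. *Eq. (1) also holds at every $t>0$ where differentiation under the integral is valid, that is, where $\partial_tu_t$ is integrable and $D'(t)=\int\partial_tu_t\,dm$.*

The idea is as follows. The function $u$ solves the heat equation with a nonnegative sink, whose integral is $\eta_f/2$. We test this equation against a cutoff of radius $R$ and move *both* spatial derivatives onto the cutoff. The only error is of order $R^{-2}\int|u|\,dm$, which the finite initial divergence controls. The sink needs no estimate, because it has a sign. Integrating in $t$ before letting $R\to\infty$ removes the need to estimate $\partial_tu$.

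The identity extends to the noise-free distributions.

**Corollary 1.** *Under the hypotheses of Theorem 1, for every $t>0$,*
$$D_f(P\|Q)=D_f(P_t\|Q_t)+\frac12\int_0^t\eta_f(\tau)\,d\tau .$$

If $\eta_f$ has a finite limit at $0$, this yields the expansion $D(0)=D(t)+\frac t2\eta_f(t)+o(t)$ used by Shi et al. (2024, Eq. (4)).

### 3.2 Validity at Every Noise Level

Write $f_0(r)=f(r)-f'(1)(r-1)\ge0$ and $w(r)=r^2f''(r)$.

**Theorem 2.** *In addition to the hypotheses of Theorem 1, suppose that $f''$ is continuous and that, for some $C$ and all $r>0$,*
$$w(r)\le C(1+r),\qquad w(r)\,|\log r|\le C\big(1+r+f_0(r)\big). \tag{3}$$
*Then $\eta_f$ is finite and continuous on $(0,\infty)$, and Eq. (1) holds for every $t>0$. The KL, reverse KL, Jensen–Shannon and squared Hellinger generators satisfy these conditions.*

No moments of $P$ or $Q$ are required.

### 3.3 Existence of Exceptional Noise Levels

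**Theorem 3.** *Let $f(r)=(r-1)^2$. There are mutually absolutely continuous distributions $P,Q$ on $\mathbb R\times\mathbb R$, with Lebesgue densities and $D_f(P\|Q)<\infty$, such that $\eta_f(1/2)$ is finite but $D$ has no finite derivative at $t=1/2$.*

A light atom can carry a fixed amount of $\chi^2$-divergence until the Gaussian tail of a distant heavy atom covers it. That contribution then disappears over a very short range of variances. The example makes such drops accumulate at one variance. It uses $Y$ to keep the pairs of atoms separate, so it lies outside the setting of Klartag & Ordentlich (2024).

## 4 Conclusion

For a twice differentiable convex generator with finite initial divergence, the integrated identity between $f$-divergence and score matching follows from Jensen's inequality, the chain rule and a cutoff. The derivative formula holds almost everywhere, and wherever differentiation under the integral is valid. It holds at every positive variance for four standard divergences, but can fail at a particular variance for $\chi^2$.

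## A Notations and Definitions

**Notations.** The density of $\mathcal N(0,tI_d)$ is $\varphi_t$. The operators $\nabla$, $\Delta$ and $\partial_i$ act on $x$. We omit the subscript $t$ when it is clear.

**Definition of $f$-divergence.** As in Shi et al. (2024), the definition assumes $P\ll Q$. With $\rho=dP/dQ$, we set $D_f(P\|Q)=\mathbb E_Qf(\rho)$, where $f(0)=f(0+)$ may be $+\infty$.

**Densities.** Write $Q(dx,dy)=Q_y(dx)\,\nu(dy)$, where $\nu$ is the law of $Y$ under $Q$. With respect to $dm=dx\,\nu(dy)$,

$$q_t(x,y)=\int\varphi_t(x-z)\,Q_y(dz),\qquad p_t(x,y)=\int\varphi_t(x-z)\,\rho(z,y)\,Q_y(dz). \tag{4}$$

Another reference measure on $\mathcal Y$ multiplies both densities by the same function of $y$, and changes neither $D$ nor $\eta_f$.

We discard the $\nu$-null set of $y$ for which $\rho$ or $f(\rho)$ is not $Q_y$-integrable. For each remaining $y$, the functions $p,q$ are Gaussian convolutions of finite measures. Hence they are smooth in $(t,x)$ and satisfy $2\partial_tp=\Delta p$ and $2\partial_tq=\Delta q$. Moreover $q>0$, and either $p>0$ everywhere or $p\equiv0$. Put

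$$u=qf(r),\qquad g=qf''(r)\,\|\nabla r\|^2\ge0,$$

with $g=0$ when $p\equiv0$. Since $\nabla\log p-\nabla\log q=\nabla r/r$ when $p>0$, we have

$$D(t)=\int u_t\,dm,\qquad \eta_f(t)=\int g_t\,dm .$$

## B Theoretical Proofs

### B.1 Proof of Theorem 1

*Proof.* **Step 1: Jensen's inequality.** By Eq. (4), $r_t(x,y)$ is the mean of $\rho(\cdot,y)$ under the probability measure $\varphi_t(x-z)Q_y(dz)/q_t(x,y)$. The tangent to $f$ at $1$ and Jensen's inequality give

$$f'(1)(p-q)\le u\le\int\varphi_t(x-z)\,f(\rho(z,y))\,Q_y(dz). \tag{5}$$

Therefore, for every $t>0$,

$$\int|u_t|\,dm\le K:=2|f'(1)|+\mathbb E_Q|f(\rho)|<\infty. \tag{6}$$

**Step 2: The chain rule.** Fix $y$ with $p>0$, and put $A=f'(r)$ and $B=f(r)-rf'(r)$. Every first derivative, in $t$ or $x_i$, satisfies $\partial u=A\,\partial p+B\,\partial q$. Since $\partial_iA=f''(r)\,\partial_ir$, $\partial_iB=-r\,\partial_iA$ and $\partial_ip-r\,\partial_iq=q\,\partial_ir$, we obtain

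$$\partial_i^2u=A\,\partial_i^2p+B\,\partial_i^2q+qf''(r)(\partial_ir)^2.$$

Summing over $i$ and using the heat equation gives

$$g=\Delta u-2\,\partial_tu. \tag{7}$$

This also holds when $p\equiv0$, since then $u=f(0)q$ and $g=0$.

**Step 3: The cutoff.** Let $\chi_R(x)=(1-\|x\|^2/R^2)_+^3$. This function is $C^2$ with compact support, increases to $1$ as $R\to\infty$, and satisfies $|\Delta\chi_R|\le c_d/R^2$ by scaling. Multiply Eq. (7) by $\chi_R$ and integrate by parts twice:

$$\int\chi_R\,g\,dx=\int u\,\Delta\chi_R\,dx-2\int\chi_R\,\partial_tu\,dx. \tag{8}$$

Integrate over $[s,t]$, noting that $\partial_tu$ is continuous in $(t,x)$, and then over $y$. By Eq. (6),

$$\left|\int_s^t\!\!\int\chi_R\,g_\tau\,dm\,d\tau-2\int\chi_R\,(u_s-u_t)\,dm\right|\le\frac{c_dK(t-s)}{R^2}.$$

Let $R\to\infty$. Monotone convergence in the first term and dominated convergence in the second give Eq. (2). Differentiating Eq. (2) gives the rest of Part 1.

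For Part 2, integrate Eq. (8) over $y$ only. The same limit gives $\eta_f(t)=-2\int\partial_tu_t\,dm=-2D'(t)$. $\square$

**Remark.** The integration by parts in Eq. (8) does not require $f''$ to be continuous. By Step 2, $\partial_i^2u$ exists everywhere and is locally bounded below. On each segment in the direction $x_i$, the function $\partial_iu$ is therefore monotone up to a linear term, so its derivative is integrable. An everywhere differentiable function with integrable derivative is the integral of that derivative (Rudin, 1987, Theorem 7.21). We may thus integrate by parts along each such line. Fubini's theorem applies because $\chi_R\,\partial_i^2u$ is bounded below and compactly supported.

### B.2 Proof of Corollary 1

*Proof.* By Eq. (2), it suffices to show that $D(s)\to D(0)$ as $s\downarrow0$. Integrating Eq. (5) gives $D(s)\le D(0)$.

For the opposite bound, let $(X,Y)\sim Q$ and $V_s=(X+\sqrt sN,Y)$. By Eq. (4), $r_s(V_s)=\mathbb E[\rho(V_0)\mid V_s]$. If $h$ is bounded, measurable and continuous in $x$, the $L^1$ contraction property of conditional expectation gives

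$$\mathbb E|r_s(V_s)-\rho(V_0)|\le2\,\mathbb E|h(V_s)-\rho(V_0)|\longrightarrow2\,\mathbb E_Q|h-\rho|.$$

Such functions are dense in $L^1(Q)$, since they include all finite sums of products $a(x)\mathbf 1_E(y)$ with $a$ bounded and continuous. Thus $r_s(V_s)\to\rho(V_0)$ in $L^1$. Fatou's lemma, applied to $f_0\ge0$ along almost surely convergent subsequences, gives $\liminf_{s\downarrow0}D(s)\ge D(0)$. $\square$

### B.3 Proof of Theorem 2

*Proof.* Replace $f$ by $f_0$. This changes neither $D$ nor $\eta_f$, and makes $u\ge0$. Fix $y$ with $p>0$. The score $\nabla\log q_t$ is the mean of $(z-x)/t$ under $\varphi_t(x-z)Q_y(dz)/q_t$. By Jensen's inequality,

$$q_t\exp\Big(\frac t4\|\nabla\log q_t\|^2\Big)\le\int\varphi_t(x-z)\,e^{\|x-z\|^2/(4t)}\,Q_y(dz)=2^{d/2}q_{2t},$$

and likewise for $p_t$. Set $M=2^{d/2}(p_{2t}+q_{2t})$ and $b=\max(p,q)$. Then

$$\|\nabla\log r\|^2\le\frac8t\log\frac{M^2}{pq}=\frac8t\Big(2\log\frac Mb+|\log r|\Big)\le\frac8t\Big(\frac{2M}b+|\log r|\Big).$$

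Eq. (3) gives $q\,w(r)\le2Cb$ and $q\,w(r)|\log r|\le C(p+q+u)$. Since $g=q\,w(r)\|\nabla\log r\|^2$,

$$0\le g_t\le G_t:=\frac{8C}t\,(4M+p+q+u).$$

This bound is trivial when $p\equiv0$.

Both $g_t$ and $G_t$ are pointwise continuous in $t$. By Theorem 1, the integral

$$\int G_t\,dm=\frac{8C}t\big(2^{d/2+3}+2+D(t)\big)$$

is finite and continuous in $t$. Fatou's lemma applied to $g_t$ and to $G_t-g_t$ shows that $\eta_f$ is both lower and upper semicontinuous. Part 1 of Theorem 1 now gives Eq. (1) at every $t>0$.

It remains to verify Eq. (3), which holds with $C=1$ in each case.

- **KL.** Here $w=r$ and $f_0=r\log r-r+1$. The quantity $r|\log r|$ is at most $1$ for $r\le1$, and equals $f_0+r-1$ for $r\ge1$.
- **Reverse KL.** Here $w=1$ and $f_0=r-1-\log r$. The quantity $|\log r|$ equals $f_0+1-r$ for $r\le1$, and is at most $r$ for $r\ge1$.
- **Jensen–Shannon and squared Hellinger.** Here $w=r/(1+r)$ and $w=\sqrt r/2$, respectively. Both are at most $\sqrt r\le1+r$, and $\sqrt r\,|\log r|\le|r-1|$. $\square$

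### B.4 Proof of Theorem 3

*Proof.* We first construct an example on $\mathbb R\times\{0,1,2,\dots\}$ that fails at $t=1$, using counting measure for $Y$. For $k\ge1$, put

$$a_k=5^{-k},\qquad\tau_k=1+a_k^2,\qquad\varepsilon_k=e^{-L_k^2/(2\tau_k)},$$

where $L_k>0$ is chosen below. On $\{Y=k\}$, let $Q$ and $P$ be

$$Q^{(k)}=a_k(\delta_{L_k}+\varepsilon_k\delta_0),\qquad P^{(k)}=Q^{(k)}+a_k\sqrt{\varepsilon_k}\,\delta_0 .$$

These pieces have total masses at most $1/2$ and $3/4$, respectively. Place the remaining mass of each distribution at $(0,0)$. That piece contributes a finite constant to $D$ and nothing to $\eta_f$. The $k$-th piece contributes $a_k$ to $D(0)$, so $D(0)<\infty$. The two distributions have the same atoms and are mutually absolutely continuous.

Let $D_k$ and $\eta_k$ be the contributions of the $k$-th piece. The proof of Eq. (2) applies equally to finite measures, so each $D_k$ is nonincreasing. Drop the index $k$ from $a,\tau,\varepsilon,L$, and set

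$$z=\frac{Lx}t+\frac{L^2}2\Big(\frac1\tau-\frac1t\Big).$$

On this piece, $q=a\varepsilon\,\varphi_t(x)(1+e^z)$ and $r-1=\varepsilon^{-1/2}/(1+e^z)$. Let $Z_t$ be the value of $z$ at $x=\sqrt tN$. Integrating $u=q(r-1)^2$ and $g=2q(\partial_xr)^2$ gives

$$D_k(t)=a\,\mathbb E\frac1{1+e^{Z_t}},\qquad\eta_k(1)=2aL^2\,\mathbb E\frac{e^{2Z_1}}{(1+e^{Z_1})^3}.$$

Now let $L\to\infty$ with $k$ fixed. Almost surely, $Z_t\to-\infty$ for $t<\tau$ and $Z_t\to+\infty$ for $t>\tau$. By bounded convergence,

$$D_k(1)-D_k(1+2a^2)\longrightarrow a.$$

Next put $\theta=(1-1/\tau)/2\in(0,1)$, so that $Z_1=LN-\theta L^2$. Since $e^{2z}/(1+e^z)^3\le\min(1,e^{2z})\le e^{\theta z}$,

$$\eta_k(1)\le2aL^2\,\mathbb Ee^{\theta Z_1}=2aL^2e^{-\theta^2L^2/2}\longrightarrow0.$$

We may therefore choose each $L_k$ so that

$$D_k(1)-D_k(1+2a_k^2)\ge\frac{a_k}2,\qquad\eta_k(1)\le a_k.$$

Then $\eta_f(1)\le1/4$. However, since every contribution to $D$ is nonincreasing,

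$$\frac{D(1)-D(1+2a_k^2)}{2a_k^2}\ge\frac1{4a_k}\longrightarrow\infty.$$

Thus $D$ has no finite derivative at $1$.

Finally, replace $(X,Y)$ by $(X+N'/\sqrt2,\ Y+U)$, where $N'$ is standard Gaussian and $U$ is uniform on $[0,1)$, independent of each other and of $(X,Y)$. The new distributions are mutually absolutely continuous and have Lebesgue densities. Their divergence and score matching error at variance $t$ are $D(t+\frac12)$ and $\eta_f(t+\frac12)$. The initial divergence is therefore finite, and the failure occurs at $t=1/2$. $\square$
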